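# Quasi-Polynomial-Time Learning of Persistent Log-Linear Concepts from Unlabeled Pairs via Stacked Two-View Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

Johnson and Zhang showed that an embedding of a text region that predicts its context also preserves the label, under conditional independence and rank conditions. We give an algorithm that computes label-preserving embeddings. The two views lie in the unit ball of $\mathbb R^d$ and are emitted by $k$ hidden states. We assume that the state is *persistent*, which holds in particular when the views are i.i.d. given one state. The emission distributions are otherwise arbitrary.

From unlabeled pairs alone, the algorithm outputs one $k$-dimensional embedding that serves every label tied to the views through the hidden state. If such a label has a log-linear posterior with weights bounded by $R$, or is linearly separable with margin $1/R$, its posterior is linear in the embedding up to squared error $O(\epsilon)$. The time is polynomial in $d$ and in the inverse persistence, and quasi-polynomial in $kR/\epsilon$.

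The time is fully polynomial when each class lies very close to an affine subspace that the other classes avoid. This covers separated, low-noise subspace clustering and mixed linear regression with two samples per group. Without persistence, even this case is superpolynomially hard for statistical query algorithms.

## 1 Introduction

Two-view learning trains an embedding of one part of the input, such as a text region, by relating it to another part, such as the adjacent region. Johnson and Zhang [1] used this idea for text categorization and supported it by a theorem. If the two views and the label are independent given a hidden concept, and a rank condition holds, then any embedding that predicts the second view perfectly keeps all information about the label. They stressed that their embedding is nonlinear, unlike the earlier one of Ando and Zhang [2].

That theorem starts from an embedding that has already been found. Much of the later theory of self-supervised learning likewise starts from a minimizer of a nonconvex objective [3, 4, 5, 6]. Two questions remain.

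**Q1.** Can a good embedding be computed efficiently from unlabeled samples, with no model for the distribution of regions?

**Q2.** Does learning nonlinear features achieve something that a linear two-view method on fixed features cannot?

We address both for the standard classifiers of text categorization: multinomial logistic models and large-margin linear separators. With labels, these are learned by convex optimization. We show that, for a persistent hidden state, unlabeled pairs suffice to build a $k$-dimensional embedding that linearly represents all their posteriors. The time is quasi-polynomial. For concepts described by affine subspaces it is polynomial. In contrast, a feature map fixed in advance needs dimension exponential in a power of the region size.

The algorithm alternates a polynomial expansion with a linear two-view compression to $k$ dimensions. Expansion makes a slightly better predictor of the label available, although the algorithm cannot tell which predictor that is. Compression keeps the improvement, whatever the label is. The main technical step is a polynomial of polylogarithmic degree that points from every bounded prediction toward the correct posterior. Approximating the posterior itself would require a much higher degree.

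### 1.1 Preliminary: two views and simple concepts

A region is a vector $x$ in the unit ball of $\mathbb R^d$. For $m$ words, it may be the concatenation of their one-hot vectors divided by $\sqrt m$, a normalized bag of words, or any other bounded representation.

In [1], a function $f$ is a *tv-embedding* if $P(X_2\mid X_1)$ depends on $X_1$ only through $f(X_1)$. A *simple concept* is the set of regions whose $i$-th word belongs to a prescribed word group, for every $i$. Its indicator is a single neuron $(w\cdot x+b)_+$.

**Assumption 1.** There are hidden states $h_1,h_2\in\{1,\dots,k\}$ with the same marginal law, and distributions $\mathcal D_1,\dots,\mathcal D_k$ on the unit ball. Given $(h_1,h_2)$, the views $X_1\sim\mathcal D_{h_1}$ and $X_2\sim\mathcal D_{h_2}$ are independent. The state has *persistence* $\lambda>0$:
$$\mathbb E[u(h_1)u(h_2)]\ge\lambda\,\mathbb E[u(h_1)^2]\qquad\text{for every real function }u.\tag{1}$$

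If $h_1=h_2$, then $\lambda=1$; this is the latent class model of contrastive learning [3]. If every state is retained with probability at least $(1+\lambda)/2$, then (1) follows from Cauchy–Schwarz. We do not assume that the $\mathcal D_h$ are linearly independent.

A *label* is a random variable $Y\in\{1,\dots,l\}$, with $l\le k$, that is independent of $X_1$ given $h_1$. The state $h_1$ is itself a label. We write $e_Y$ for the one-hot vector of $Y$. A *target* $y$ is either $e_Y$ or the posterior $\mathbb E[e_Y\mid X_1]$.

Throughout, $k\ge2$ and $0<\epsilon\le1/2$. We count real arithmetic operations and treat symmetric eigendecomposition as a polynomial-time primitive.

## 2 Semi-supervised learning with stacked two-view embeddings

We first state the property of a label that the method uses. Let $q\in\mathbb R^l$ be a tentative prediction. A *basic form* is $u\cdot q$ or $w\cdot x$ with $\|u\|,\|w\|\le1$.

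A polynomial has *degree* $D$ and *size* $M$ if it is a linear combination of products of at most $D$ basic forms, with absolute coefficients summing to at most $M$. Size is subadditive and submultiplicative. For a vector of polynomials, we add the sizes of the coordinates. Put
$$r=\sqrt{8k/\epsilon}.$$

**Definition 1 (corrector).** A polynomial map $A(q,x)\in\mathbb R^l$ is a *corrector* for the target $y$ with *slack* $\alpha$ if there is a random variable $\xi\ge0$ with $\mathbb E\xi\le\alpha$ such that, almost surely,
$$\langle y-q,\;A(q,X_1)\rangle\ge\|y-q\|^2-\xi\qquad\text{for all }\|q\|\le r.$$

The inequality must hold even when $q$ has negative entries. A supervised learner could project its prediction onto the simplex. An unsupervised learner cannot, since it knows the prediction only up to an unknown linear map. The corrector appears only in the analysis, and the algorithm needs only bounds on its degree and size.

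The ingredients of the method have a history. Compression by canonical correlation analysis (CCA) is the linear two-view method of [2, 7]. Repeating a polynomial expansion followed by such an eigenproblem is hierarchical slow feature analysis [8], and our algorithm is a regularized and clipped variant of it. Improving a predictor by polynomials in its own output is the supervised idea behind low-degree multicalibration [9]. Our main correctors use Newman's product [10], in the manner of Beigel, Reingold and Spielman [11]. The contributions here are the convergence theorem without labels and the correctors to which it applies.

The framework has two steps.

1. *Embedding learning.* Build $g:\mathbb R^d\to\mathbb R^k$ one layer at a time from unlabeled pairs.
2. *Final supervised learning.* Fit a linear function of $g$ to labeled examples.

### 2.1 Learning the embedding from unlabeled data

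Given bounds $D,M\ge1$ and a failure probability $\delta$, set
$$\Gamma=M^2r^{2D}+4k,\qquad \eta=\frac{\epsilon}{4\Gamma},\qquad T=\Big\lceil\frac{\ln(4/\epsilon)}{2\eta}\Big\rceil,$$
$$\rho=\frac{\eta\epsilon}{32},\qquad \zeta=\frac{\rho\lambda\eta\epsilon}{8k},\qquad \bar r^2=\frac{4k}{\eta\epsilon},\qquad n=\Big\lceil\frac{2T\big(2\bar r^2+(2+r^2)^D\big)^2}{\zeta^2\delta}\Big\rceil.$$
Start from $g_0=0$. For $i=0,\dots,T-1$, do the following.

**Expand.** With $\chi(x)=\mathbf 1[\|g_i(x)\|\le r]$, let
$$\phi(x)=\Big(g_i(x),\ \ \chi(x)g_i(x),\ \ \chi(x)\,(1,g_i(x),x)^{\otimes D}\Big).$$

**Compress.** From $n$ fresh pairs, form the empirical versions $\hat\Sigma$ and $\hat C$ of
$$\Sigma=\mathbb E[\phi(X_1)\phi(X_1)^\top],\qquad C=\tfrac12\mathbb E[\phi(X_1)\phi(X_2)^\top+\phi(X_2)\phi(X_1)^\top].$$
Let $S=\hat\Sigma+\rho I$. Let the $k$ columns of $P$ be orthonormal eigenvectors of $S^{-1/2}\hat CS^{-1/2}$ for its largest positive eigenvalues, padded with zero columns if necessary. Put $\tilde g=P^\top S^{-1/2}\phi$.

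**Clip.** Put $g_{i+1}(x)=\tilde g(x)\,\mathbf 1[\|\tilde g(x)\|\le\bar r]$.

The output is $g=g_T$.

The tensor power is never formed. Both empirical matrices vanish on the orthogonal complement of the $2n$ sampled feature vectors, so the eigenproblem can be solved in their span. Each coordinate of $\tilde g$ is then a linear combination of inner products with these vectors. With primes denoting values at $x'$,
$$\phi(x)\cdot\phi(x')=g_i\cdot g_i'+\chi\chi'\big(g_i\cdot g_i'+(1+g_i\cdot g_i'+x\cdot x')^D\big).$$
Training and evaluation therefore take time
$$\mathrm{poly}\big(d,\ 1/\lambda,\ 1/\delta,\ M,\ (k/\epsilon)^D\big).\tag{2}$$

### 2.2 Final supervised learning

For a binary label coded as $0/1$, we fit least squares on $g$ with $n_L$ labeled examples and truncate the result to $[-1,1]$. By [12, Theorem 11.3], the expected squared distance to the posterior is at most $O(k\log(2n_L)/n_L)$ plus eight times that of the best linear function of $g$. An embedding with linear error $O(\epsilon)$ thus gives error $O(\epsilon)$ from $O((k/\epsilon)\log(k/\epsilon))$ labels. This number does not depend on the vocabulary, the weights or the margin.

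## 3 Guarantees

We consider three kinds of label, with parameters $R\ge1$ and $0<\gamma\le1$.

**Log-linear.** $P(Y=c\mid X_1=x)\propto\exp(w_c\cdot x+b_c)$, where $\|w_c\|+|b_c|\le R/2$.

**Separable.** For all $c<c'$ there is an affine function $t_{cc'}(x)=w\cdot x+b$ with $\|w\|+|b|\le R$. Almost surely, $t_{cc'}(X_1)\ge1$ when $Y=c$ and $t_{cc'}(X_1)\le-1$ when $Y=c'$.

**Flat.** There are affine subspaces $F_1,\dots,F_l$, of any dimensions and each meeting the unit ball, such that
$$\mathbb E\,\mathrm{dist}(X_1,F_Y)^2\le\frac{\gamma^2\epsilon^2}{k},\qquad \sum_cP\big(Y\ne c,\ \mathrm{dist}(X_1,F_c)<\gamma\big)\le\epsilon.$$

### 3.1 Main results

**Theorem 1.** *Suppose Assumption 1 holds. Fix one of the three kinds of label, and give the algorithm $k,\lambda,\epsilon,\delta$ and either $R$ or $\gamma$. For suitable $D$ and $M$, with probability at least $1-\delta$, its output $g:\mathbb R^d\to\mathbb R^k$ has the following property. For every label $Y$ of that kind, there is a matrix $W$ with $\|W\|_F\le1$ and*
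$$\mathbb E\,\big\|P(Y=\cdot\mid X_1)-Wg(X_1)\big\|^2\le3\epsilon.$$
*For separable and flat labels, the same bound holds with $e_Y$ in place of the posterior. The time and the number of unlabeled pairs are at most $\mathrm{poly}(d,1/\lambda,1/\delta)$ times the following factor.*

| Label | Factor |
|---|---|
| log-linear | $\exp\big(O(\log^5(kR/\epsilon))\big)$ |
| separable | $\exp\big(O(\log^3(kR/\epsilon))\big)$ |
| flat | $\mathrm{poly}(k,1/\gamma,1/\epsilon)$ |

The proof is in Appendices A and B.

**Examples.** Let $\mathcal D_h(dx)\propto e^{w_h\cdot x}\mathcal D_0(dx)$, where the base distribution $\mathcal D_0$ is arbitrary and unknown. In text, $\mathcal D_0$ may encode any syntax, while $w_h$ favors the words of a concept. If $\|w_h\|\le R/6$ and every state has probability at least $e^{-R/6}$, then $h_1$ is log-linear. The components may overlap arbitrarily.

Suppose instead that each indicator $\mathbf 1[Y=c]$ equals one neuron $(w_c\cdot X_1+b_c)_+$ with $\|w_c\|\le1/\gamma$. Then $Y$ is flat, with $F_c=\{x:w_c\cdot x+b_c=1\}$.

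In mixed linear regression, $x$ consists of the covariates and the response, and $F_h$ is the graph of the $h$-th regressor. Each component may have its own covariate distribution. Flatness asks that the noise be small and that a wrong regressor rarely fit an example.

**Corollary 1 (tv-embedding).** *If the conclusion of Theorem 1 holds for $Y=h_1$, there is a distribution depending only on $g(X_1)$ whose expected total variation distance from $P(X_2\mid X_1)$ is at most $\frac12\sqrt{3k\epsilon}$.*

*Proof.* Let $\hat y$ be the projection of $Wg(X_1)$ onto the simplex, and use $\sum_h\hat y_hP(X_2\mid h_1=h)$. The distance is at most half the $\ell_1$ distance between $\hat y$ and the posterior. ∎

**Corollary 2 (clustering without labels).** *Suppose $h_1$ is separable or flat, each of the $k$ states has probability at least $p_{\min}\ge12\epsilon$, and the conclusion of Theorem 1 holds. Declare two independently drawn regions $x,x'$ to have the same state when $\|g(x)-g(x')\|<2/3$. This rule errs with probability at most $216\epsilon/p_{\min}$.*

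*Proof.* Appendix A also gives $\mathbb E gg^\top\preceq I$. Thus every unit vector $u$ satisfies
$$\sqrt{p_{\min}}\le\big(\mathbb E(u\cdot e_{h_1})^2\big)^{1/2}\le\|W^\top u\|+\sqrt{3\epsilon},$$
and so $\|W^{-1}\|\le2/\sqrt{p_{\min}}$. The centers $W^{-1}e_h$ are at least $\sqrt2$ apart, since $\|W\|\le1$. Also $\mathbb E\|g(X_1)-W^{-1}e_{h_1}\|^2\le12\epsilon/p_{\min}$. The rule is correct when both embeddings are at distance less than $1/3$ from their centers. Markov's inequality gives the bound. ∎

**Comparison with previous results.** When the views are independent given a binary label, Balcan and Blum [13] learn linear separators in polynomial time from one labeled example, building on [14]. Blum and Mansour [15] allow a form of weak dependence. The result of [13] needs neither a margin nor identically distributed views. It does not cover many hidden states, under which the views can be strongly dependent given the label.

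Spectral methods for many states [16, 17] work with a fixed feature map or kernel, and need the state means to be well conditioned in that representation. Fixed features cannot give Theorem 1. A linear space that approximates every disjunction of $m$ bits pointwise within $1/3$ has dimension $2^{\Omega(\sqrt m)}$ [18]. By the minimax theorem, the same bound holds for squared error $1/9$ under every distribution. Yet a disjunction is separable with $R=O(m)$, and can serve as the hidden state with $k=2$. This answers Q2.

Layerwise learning from latent predictions has been analyzed for a specific probabilistic grammar [19]. For mixed regression from grouped samples, the algorithms of [20, 21] make moment assumptions on the covariates and use some groups of size about $\sqrt k$. They tolerate much more noise than we do and also estimate the regressors. Corollary 2 uses groups of size two.

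We know of no earlier distribution-free algorithm for log-linear or separable labels in this setting that is quasi-polynomial in both $k$ and $R$.

**Persistence cannot be dropped.** Appendix C gives models that satisfy the independence and rank conditions of [1], and whose states are simple concepts in both views. Statistical query algorithms need resources $m^{\Omega(\log k)}$ on them. With persistence, Theorem 1 learns such states in polynomial time.

## 4 Conclusion

For a persistent hidden state, a stack of linear two-view embeddings with polynomial expansions reaches every target that has a corrector. This makes the sufficiency theorem of [1] algorithmic for log-linear, separable and flat labels, with no further model of the input distribution.

The bounds are far from practical, and they assume that the two-view model holds exactly. We have not obtained polynomial time for log-linear or separable labels, and whether it is possible remains open.

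## Appendix A. Theory of stacked two-view embedding

Fix a target $y$, so that $\|y\|\le1$. For a function $q$, write $\mathcal L(q)=\mathbb E\|y-q(X_1)\|^2$. We first show that compression loses almost nothing.

**Lemma 1.** *Suppose Assumption 1 holds, and $\|\hat\Sigma-\Sigma\|,\|\hat C-C\|\le\zeta\le\rho$. Then $\mathbb E\tilde g\tilde g^\top\preceq I$. For every target there is $W'$ with $\|W'\|_F\le1$ such that, for every matrix $U$,*
$$\mathcal L(W'\tilde g)\le\mathcal L(U\phi)+2\rho\|U\|_F^2+\frac{2k\zeta}{\lambda\rho}.$$

*Proof.* Let $B=\mathbb E[\phi(X_1)y^\top]=\mathbb E[\phi(X_1)e_Y^\top]$. For a vector $v$, put $u(h)=\mathbb E_{x\sim\mathcal D_h}[v\cdot\phi(x)]$. Conditional independence and Cauchy–Schwarz give
$$\|B^\top v\|^2=\sum_c\big(\mathbb E[u(h_1)\mathbf 1[Y=c]]\big)^2\le\mathbb E\,u(h_1)^2\le\frac{\mathbb E[u(h_1)u(h_2)]}{\lambda}=\frac{v^\top Cv}{\lambda}.$$
Thus $C\succeq\lambda BB^\top$. Also $C$ has rank at most $k$, since its range lies in the span of the $k$ conditional means of $\phi$.

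We have $\Sigma\preceq S\preceq\Sigma+2\rho I$ and $S\succeq\rho I$. The first inequality gives $\mathbb E\tilde g\tilde g^\top\preceq I$.

Put $\tilde B=S^{-1/2}B$ and $W'=\tilde B^\top P$. Then $\mathbb E[y\tilde g^\top]=W'$, so
$$\mathcal L(W'\tilde g)\le\mathbb E\|y\|^2-\|W'\|_F^2=\mathbb E\|y\|^2-\|\tilde B\|_F^2+\|\Pi\tilde B\|_F^2,\tag{3}$$
where $\Pi=I-PP^\top$ is an orthogonal projection. In particular, $\|W'\|_F\le1$.

Completing the square shows that, for every $U$,
$$\mathbb E\|y\|^2-\|\tilde B\|_F^2\le\mathbb E\|y\|^2-2\,\mathrm{tr}(UB)+\mathrm{tr}(USU^\top)\le\mathcal L(U\phi)+2\rho\|U\|_F^2.$$

It remains to bound the last term of (3). The matrices $S^{-1/2}\hat CS^{-1/2}$ and $S^{-1/2}CS^{-1/2}$ differ by at most $\zeta/\rho$ in operator norm, and the second has rank at most $k$. By Weyl's inequality, every discarded eigenvalue of the first is at most $\zeta/\rho$. Hence
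$$\lambda\,\Pi\tilde B\tilde B^\top\Pi\preceq\Pi S^{-1/2}CS^{-1/2}\Pi\preceq(2\zeta/\rho)I.$$
Since $\tilde B$ has at most $k$ columns, $\|\Pi\tilde B\|_F^2\le2k\zeta/(\lambda\rho)$. ∎

**Theorem 2.** *Under Assumption 1, the following holds with probability at least $1-\delta$. The output satisfies $\mathbb E gg^\top\preceq I$. For every target that has a corrector of degree $D$, size $M$ and slack $\alpha$, there is $W$ with $\|W\|_F\le1$ and $\mathcal L(Wg)\le\alpha+\epsilon$.*

*Proof.* At every layer, $\|\phi\|^2\le2\bar r^2+(2+r^2)^D$. Condition on the earlier layers and apply Chebyshev's inequality in Frobenius norm. Each empirical matrix is within $\zeta$ of its mean, except with probability $\delta/(2T)$. Assume all $2T$ estimates are this accurate. This event does not refer to any target. By Lemma 1 and the definition of clipping, $\mathbb E g_ig_i^\top\preceq I$ for all $i$.

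Fix a target with corrector $A$. We construct matrices $W_i$ with $\|W_i\|_F\le1$, starting from $W_0=0$. Put $q=W_ig_i$ and $\mathcal L_i=\mathcal L(q)$, and define
$$G=\chi\,A(q,x)-2(1-\chi)\,q.$$

Where $\chi=1$, we have $\|q\|\le r$, so Definition 1 applies. Where $\chi=0$,
$$\langle y-q,G\rangle=\|y-q\|^2+\|q\|^2-\|y\|^2\ge\|y-q\|^2-1.$$
The latter event has probability at most $k/r^2=\epsilon/8$. Therefore
$$\mathbb E\langle y-q,G\rangle\ge\mathcal L_i-\alpha-\epsilon/8,\qquad \mathbb E\|G\|^2\le M^2r^{2D}+4k=\Gamma.$$
Expanding the square and using $\eta\Gamma=\epsilon/4$ gives
$$\mathcal L(q+\eta G)\le(1-2\eta)\mathcal L_i+2\eta(\alpha+\epsilon/4).$$

Next, write
$$q+\eta G=(1-2\eta)W_ig_i+2\eta W_i\chi g_i+\eta\chi A(W_ig_i,x).$$
A product of at most $D$ basic forms in $(W_ig_i,x)$ is a linear function of $(1,g_i,x)^{\otimes D}$ with coefficient norm at most one. Thus $q+\eta G=U\phi$ for some $U$ with $\|U\|_F\le1+\eta M\le2$.

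Take $W_{i+1}$ from Lemma 1. Compression adds at most $8\rho+2k\zeta/(\lambda\rho)=\eta\epsilon/2$ to the loss. Clipping affects an event of probability at most $k/\bar r^2=\eta\epsilon/4$, on which the new loss is at most one. Consequently,
$$\mathcal L_{i+1}\le(1-2\eta)\mathcal L_i+2\eta(\alpha+5\epsilon/8).$$
Since $\mathcal L_0\le1$ and $(1-2\eta)^T\le\epsilon/4$, we obtain $\mathcal L_T\le\alpha+\epsilon$. ∎

## Appendix B. Representation power of correctors

We begin with flat labels, for which constant degree suffices.

**Proposition 1.** *If $Y$ is flat, then $e_Y$ has a corrector of degree $3$, size $O(dk^2/(\gamma^2\epsilon))$ and slack $2\epsilon$.*

*Proof.* The quadratic $s_c(x)=\mathrm{dist}(x,F_c)^2$ is a sum of at most $d$ squares of affine functions of size at most $2$. Put $K=k/(\gamma^2\epsilon)$ and
$$A_c(q,x)=2(1-q_c)-2Kq_cs_c(x).$$
If $Y=c$, then $q_c(1-q_c)\le1/4$ gives
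$$(1-q_c)A_c\ge(1-q_c)^2-Ks_c/2.$$
If $Y\ne c$, then
$$-q_cA_c=q_c^2+(1+2Ks_c)q_c^2-2q_c\ge q_c^2-\frac1{1+2Ks_c}.$$
So we may take $\xi=Ks_Y/2+\sum_{c\ne Y}(1+2Ks_c)^{-1}$. By flatness,
$$\mathbb E\xi\le\frac\epsilon2+\frac{k}{2K\gamma^2}+\epsilon=2\epsilon.\qquad∎$$

For the other two kinds, we compare classes in pairs. Put
$$L=\log(kR/\epsilon),\qquad \tau=\epsilon/(2k^3).$$
The variables $a,b\in[-r,r]$ stand for the predictions for two classes, and $t\in[-R,R]$ for their score difference. The number $\pi\in[0,1]$ is the true share of the first class within the pair. The discrepancy to be detected is
$$\Delta=\pi b-(1-\pi)a.$$
We seek a polynomial $H(a,b,t)$ with
$$\Delta H\ge\Delta^2-\tau.\tag{4}$$

We use a Newman product to switch on the sign of $ab$. Let $\nu=\lceil\log_9(2R)\rceil$ and $Q=9^\nu$, so that $2R\le Q\le18R$. Given a range $s_*\ge1$, define
$$N(s)=\prod_{j=0}^{\lceil\log_2s_*\rceil}(1+2^{-j}s)^{2\nu}.$$
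This polynomial is nonnegative and has three properties.

- If $s\ge0$, then $N(s)\ge(1+s)^2$.
- If $|s|\le1$, then $N(s)\le e^{4\nu}\le Q^2$.
- If $1\le s\le s_*$, then $N(-s)\le N(s)/Q$.

For the last property, every ratio $|1-2^{-j}s|/(1+2^{-j}s)$ is at most one, and the ratio for $j=\lceil\log_2s\rceil$ is at most $1/3$.

For $\Lambda>0$ with $\Lambda r^2\le s_*$, put
$$H_1=t(a+b)\,N(\Lambda ab)+(b-a)\,N(-\Lambda ab).$$
Writing $u=ab$ and $N_\pm=N(\pm\Lambda u)$, we have
$$bH_1=b^2(tN_++N_-)+u(tN_+-N_-).$$
Suppose $1\le t\le R$. The first term is at least $b^2$. If $\Lambda u\ge1$, then $tN_+-N_-\ge N_+/2$. If $\Lambda u\le-1$, then $N_--tN_+\ge N_-/2$. Hence, for $1\le t\le R$,
$$bH_1\ge\begin{cases}b^2+\Lambda^2|u|^3/2&\text{if }\Lambda|u|\ge1,\\ b^2-Q^3/\Lambda&\text{if }\Lambda|u|<1.\end{cases}\tag{5}$$

In the next two lemmas, degree and size are measured after replacing $a,b$ by coordinates of $q$, and $t$ by an affine function of size at most $R$.

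**Lemma 2.** *There is a polynomial $H$ of degree $O(L^2)$ and size $e^{O(L^3)}$ that satisfies (4) whenever $\pi=1$ and $t\ge1$, or $\pi=0$ and $t\le-1$.*

*Proof.* Take $H=H_1$ with $\Lambda=Q^3/\tau$ and $s_*=\Lambda r^2$. If $\pi=1$, then $\Delta=b$, and (5) gives (4). The substitution
$$(a,b,t,\pi)\mapsto(b,a,-t,1-\pi)\tag{6}$$
negates both $\Delta$ and $H_1$, which gives the other case. Finally, $N$ is a product of $O(L^2)$ factors, each of size at most $1+\Lambda=e^{O(L)}$. ∎

In the logistic case, a Taylor polynomial handles small scores. We let $\Lambda$ grow with $|t|$. A small multiple of $H_1$ is then negligible for small scores and overwhelms the Taylor error for large ones.

**Lemma 3.** *There is a polynomial $H$ of degree $O(L^4)$ and size $e^{O(L^5)}$ that satisfies (4) whenever $\pi=1/(1+e^{-t})$.*

*Proof.* Set
$$\mu=\frac{\tau}{6r^2Q^3},\qquad p_*=\frac{2^{14}r^4}{\mu\tau^2},\qquad \kappa=\lceil8\ln(1+p_*)\rceil=O(L).$$
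Let $p(t)$ be the Taylor polynomial of $e^{t/2}$ of degree $\kappa$. Define $H_1$ using
$$\Lambda=\frac{p(t)^2+p(-t)^2}{6r^2},\qquad s_*=p(R)^2,$$
and put
$$H_0=p(t)b-p(-t)a,\qquad H=H_0+\mu H_1.$$

Both $p(R)$ and the size of $p(\pm t)$ are at most $(1+R)^\kappa=e^{O(L^2)}$. So $N$ has $O(L^3)$ factors, each of degree $O(L)$ and size $e^{O(L^2)}$. This gives the claimed degree and size.

Substitution (6) negates $H$, so we may assume $t\ge0$. Write $p=p(t)$, $\theta=e^{-t}$ and $v=b-\theta a$. Then $\Delta=\pi v$ and $\pi\ge1/2$. We also have $|p(-t)|\le p$ and $1\le p\le e^{t/2}$. Therefore $\Lambda r^2\le s_*$ and
$$\frac{p^2}{6r^2}\le\Lambda\le\frac{e^t}{3r^2}.\tag{7}$$

*The term $H_1$.* If $\Lambda|u|<1$, then $|\Delta|\le r$ and $|H_1|\le2rQ^3$.

If $\Lambda|u|\ge1$, then (7) and $|u|\le r^2$ give $e^t\ge3$, so $t\ge1$. They also give $\theta a^2\le1/(3\Lambda)\le|ab|/3$. Thus $\theta|a|\le|b|/3$, and so $\Delta/b\ge1/3$. Using (5) in this second case, we get
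$$\mu\Delta H_1\ge\begin{cases}\mu\Lambda^2|u|^3/6&\text{if }\Lambda|u|\ge1,\\ -\tau/3&\text{always.}\end{cases}\tag{8}$$

*The term $H_0$.* Let $z=\theta p-p(-t)$. Then $H_0=pv+za$, and hence
$$\Delta H_0=\pi pv^2+\pi zva\ge\Delta^2-|z|\,(|u|+\theta r^2).\tag{9}$$

*Small scores.* Suppose $t\le\kappa/4$. The Taylor remainders at $t$ and $-t$ are at most
$$e^{\kappa/8}\frac{(\kappa/8)^{\kappa+1}}{(\kappa+1)!}\le e^{\kappa/8}(e/8)^\kappa\le2^{-\kappa}.$$
So $|z|\le2^{1-\kappa}$, and the amount subtracted in (9) is at most $4r^22^{-\kappa}\le4r^2/p_*\le\tau/3$. Together with (8), this proves (4).

*Large scores.* Suppose $t>\kappa/4$. Then $p\ge p(\kappa/4)\ge e^{\kappa/8}-1\ge p_*$. Since $|z|\le2p$ and $\theta p^2\le1$, inequality (9) gives
$$\Delta H_0\ge\Delta^2-2p|u|-2r^2/p\ge\Delta^2-2p|u|-\tau/3.$$
If $2p|u|\le\tau/3$, the second line of (8) finishes the proof. Otherwise, (7) gives $\Lambda|u|\ge p\tau/(36r^2)\ge1$. The first line of (8) then yields
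$$\mu\Delta H_1\ge\frac{\mu\tau^2p^2}{7776\,r^4}\,|u|\ge2p|u|,$$
because $p\ge p_*$. Again (4) follows. ∎

It remains to assemble the pairwise comparisons.

**Proposition 2.** *The posterior of a separable label has a corrector of degree $O(L^2)$ and size $e^{O(L^3)}$. The posterior of a log-linear label has one of degree $O(L^4)$ and size $e^{O(L^5)}$. In both cases the slack is $\epsilon$.*

*Proof.* In the log-linear case, let $t_{cc'}(x)=(w_c-w_{c'})\cdot x+b_c-b_{c'}$. Take $H$ from Lemma 2 or Lemma 3, and write $H_{cc'}=H(q_c,q_{c'},t_{cc'}(x))$. Put $\sigma=1-\sum_cq_c$ and
$$A(q,x)=4k\Big(\sigma\mathbf 1+\sum_{c<c'}(q_{c'}e_c-q_ce_{c'})H_{cc'}\Big).$$
With $\omega_{cc'}=y_cq_{c'}-y_{c'}q_c$, we have
$$\langle y-q,A\rangle=4k\Big(\sigma^2+\sum_{c<c'}\omega_{cc'}H_{cc'}\Big).$$

Let $s=y_c+y_{c'}\le1$. If $s=0$, then $\omega_{cc'}=0$. Otherwise $\omega_{cc'}=s\Delta$ with $\pi=y_c/s$, and $(\pi,t_{cc'})$ satisfies the hypothesis of the relevant lemma. In either case,
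$$\omega_{cc'}H_{cc'}\ge\omega_{cc'}^2-\tau.$$

Since $\sum_cy_c=1$, we have $y_c-q_c=y_c\sigma+\sum_{c'}\omega_{cc'}$. Cauchy–Schwarz gives
$$\|y-q\|^2\le2\sigma^2+4k\sum_{c<c'}\omega_{cc'}^2.$$
Therefore $\langle y-q,A\rangle\ge\|y-q\|^2-2k^3\tau=\|y-q\|^2-\epsilon$. ∎

*Proof of Theorem 1.* Apply Theorem 2 with Proposition 1 or Proposition 2, and substitute the degree and size into (2). A separable label is almost surely determined by $X_1$, so its posterior equals $e_Y$. For a flat label, the bound for the posterior follows from the bound for $e_Y$ by Jensen's inequality. ∎

## Appendix C. Hardness without persistence

A statistical query (SQ) algorithm submits functions $f(X_1,X_2)\in[-1,1]$ and receives their expectations up to a tolerance. The following proof uses the standard orthogonality argument of [22].

**Theorem 3.** *Let $s$ be sufficiently large, $k=2^s$ and $m\ge s^4$. There is a family of models on regions of $m$ binary words with these properties:*

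- *Assumption 1 holds except for (1).*
- *The state $h_2$ is a function of $h_1$, and $P(X_1,X_2)$ has rank $k$.*
- *The states are disjoint simple concepts in both views.*

*Suppose an SQ algorithm makes $J$ queries of tolerance $\tau_0$ and outputs an embedding $g$ of dimension $k'$. If, on every model in the family, it achieves $\min_W\mathbb E\|e_{h_1}-Wg(X_1)\|^2<1/2$ with probability at least $1/2$, then*
$$Jk/\tau_0^2+k'\ge\tfrac12m^{s/20}.$$

*Proof.* At most $2^{0.47s}$ vectors in $\mathbb F_2^s$ have weight at most $s/10$. For a uniformly random invertible matrix $Z$ and fixed $u\ne0$, the vector $Z^\top u$ is uniform among nonzero vectors. By a union bound, some invertible $Z$ satisfies $\max(|u|,|Z^\top u|)>s/10$ for all $u\ne0$.

The fraction of $s$-subsets of $\{1,\dots,m\}$ that meet a given one in more than $s/10$ points is at most $(s^2/m)^{s/10}\le m^{-s/20}$. Greedy selection gives a family $\mathcal I$ of at least $m^{s/20}$ such subsets, with pairwise intersections of size at most $s/10$.

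For $I\in\mathcal I$, let $(X_1,X_2)$ be uniform on $\{(x,x'):x'_I=Zx_I\}$. Put $h_1=x_I$ and $h_2=x'_I$. The three listed properties hold, and each view is uniform.

The density of this model relative to the uniform distribution on pairs is $1+\psi_I$, where
$$\psi_I(x,x')=\sum_{u\ne0}(-1)^{u\cdot x'_I+(Z^\top u)\cdot x_I}.$$
Each character in this sum uses more than $s/10$ coordinates of $I$ in one view. Hence the $\psi_I$ are orthogonal, with squared norm less than $k$. By Bessel's inequality, the uniform expectation is a valid answer to a given query for all but $k/\tau_0^2$ models.

Let the oracle return the uniform expectation whenever it is valid, and fix the algorithm's random bits. On all but $Jk/\tau_0^2$ models, the algorithm outputs the same $g$. Let $\Pi$ be the projection onto the span of the coordinates of $g$, and let $\chi_E$ be the parity of the coordinates in $E$. The best loss on model $I$ is
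$$1-\frac1k\sum_{E\subseteq I}\|\Pi\chi_E\|^2.$$
At most $k/4$ subsets of $I$ have size at most $s/10$. A loss below $1/2$ therefore requires the larger subsets to contribute at least $k/4\ge1$ to the sum. These subsets are distinct for distinct $I$, and $\sum_E\|\Pi\chi_E\|^2\le k'$. So this $g$ succeeds on at most $k'$ models. Averaging over the random bits proves the claim. ∎
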